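# Cutoff and Its Failure for Fitted Markov Models of Growing Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain of order $m=m_n\to\infty$ is fitted to a string of length $n$ by cyclic relative frequencies. We determine how long the fitted chain takes to forget its initial state, in total variation averaged over a stationary start. The string comes from a stationary finite-alphabet Markov source of fixed order with positive transition probabilities, entropy rate $h$ and collision entropy rate $H_2$. For $m\le(2-\epsilon)\log n/H_2$ there are three regimes, separated by a window of width $\sqrt{\log n}$ around $\log n/h$. Below the window there is cutoff at time $m$. Above it there is cutoff at time $\log n/\hat h$, where $\hat h$ is the empirical conditional entropy. Inside the window, cutoff fails for every such source except the uniform i.i.d. one, and the limiting distance is given by an occupation time of Slepian's Gaussian process. The constant 2 is optimal.

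## 1 Introduction

A Markov chain of order $m$ on an alphabet $\Sigma$ of size $d$ is a first-order chain on the $m$-tuples $\Sigma^m$. Given a string of length $n$, one estimates its $d^m(d-1)$ parameters by counting which letters follow each tuple. Running the fitted chain is the text generator of Shannon (1948), and it is also the resampling step of the Markov bootstrap. Large-sample theory for such a chain rests on how quickly it reaches equilibrium. For fixed $m$ it inherits this speed from the source. When $m$ grows with $n$, the fitted chains form a random triangular array, whose ergodic behavior has to be determined.

Earlier work on growing order relies on tuples that are seen many times. Bühlmann and Wyner (1999) obtained mixing properties of fitted variable length Markov chains (VLMCs) of increasing dimension, in a range where the model is estimated consistently. Collet, Duarte and Galves (2005) proved a bootstrap central limit theorem for samples containing exponentially many returns to one tuple. Our starting point is Majumder, Martin and Lahiri (2026), who study the central limit theorem for triangular arrays of order $m_n\to\infty$. They assume that the number of visits to some tuple diverges and is concentrated.

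Two orders are known to be critical for the sample itself. The law of $m$-tuples is estimated consistently by their frequencies only up to about $\log n/h$ (Marton and Shields, 1994). Repeated tuples exist up to about $2\log n/H_2$ (Karlin and Ost, 1988). Between these orders the fitted chain mostly copies the sample, and occasionally jumps from one occurrence of a tuple to another. Near the upper end, no tuple has a diverging expected count.

We find the time to equilibrium throughout this range. The chain has a cutoff, that is, an abrupt fall of its distance to equilibrium from 1 to 0, both below and above $\log n/h$. For non-uniform sources the cutoff disappears exactly at the transition from estimation to copying, and we identify the profile that replaces it.

Cutoff at an "entropic time" is known for random walks on sparse random graphs and digraphs (Ben-Hamou and Salez, 2017; Berestycki et al., 2018; Bordenave, Caputo and Salez, 2018, 2019). These are the closest results, and our lower bound is their path-counting argument. Truncating a second moment by path probability is also an established idea; see Hermon and Olesker-Taylor (2021). Those environments are built from uniform matchings or independent choices. Here one string generates all the transitions, the states are not exchangeable, and the entropy per step can be a negative power of $n$. Our main tool is an exact rerouting identity for transition counts. It builds on the combinatorics of Markov exchangeability (Whittle, 1955; Diaconis and Freedman, 1980) and on the random Eulerian networks of Le Jan (2015).

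Section 2 contains the theorem and its proof. Section 3 computes the constants for a binary VLMC, and Section 4 concludes.

## 2 Cutoff Theorem

Let $(X_i)$ be a stationary Markov chain of fixed order $r$ on $\Sigma$, with $d\ge2$ and all transition probabilities positive. Write $\pi(v)$ for the probability of a string $v$. By the Perron–Frobenius theorem there is an analytic concave function $F$ such that
$$\sum_{v\in\Sigma^k}\pi(v)^{1+\beta}\asymp e^{-kF(\beta)},$$
uniformly in $k$ and in bounded $\beta$. Put
$$h=F'(0),\qquad \sigma^2=-F''(0),\qquad H_2=F(1).$$
These are the entropy rate, the asymptotic variance of the log-likelihood, and the collision entropy rate. If $\sigma=0$, the log-transition probability is a constant plus a coboundary. Then $h=\log d$, so the source is uniform i.i.d.

Read $X_1,\dots,X_n$ around a circle. Let $\hat N_w$ count the occurrences of $w\in\Sigma^m$, and let $\hat N_{ww'}$ count those followed one step later by $w'$. The fitted chain lives on the observed tuples. Its transition matrix, stationary law and entropy rate are
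$$\hat P(w,w')=\frac{\hat N_{ww'}}{\hat N_w},\qquad \hat\pi(w)=\frac{\hat N_w}{n},\qquad \hat h=-\sum_{w,w'}\hat\pi(w)\hat P(w,w')\log\hat P(w,w').$$
We study its absolute regularity coefficient
$$D_n(t)=\sum_w\hat\pi(w)\,\|\hat P^t(w,\cdot)-\hat\pi\|_{TV},$$
which is nonincreasing in $t$. Times are rounded down. There is *cutoff at $t_n$* if $D_n((1-\epsilon)t_n)\xrightarrow{p}1$ and $D_n((1+\epsilon)t_n)\xrightarrow{p}0$ for every $\epsilon\in(0,1)$.

Let $\ell(\mu)=E\log(1+\mathrm{Poisson}(\mu))$. For an $(m+1)$-tuple $e$ whose first $m$ letters form $w$, set
$$\psi(e)=\ell(n\pi(w))-\ell(n\pi(e)),\qquad \psi_n=\sum_e\pi(e)\psi(e).$$
Finally, let $Z_s=B_{s+1}-B_s$ be Slepian's process, where $B$ is standard Brownian motion.

**Theorem 2.1.** *For the source above, suppose that $m=m_n\to\infty$ and $\limsup m/\log n<2/H_2$. Put $z_n=(\log n-mh)/\sqrt m$.*

*(a) If $z_n\to+\infty$, there is cutoff at $m$.*

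*(b) If $z_n\to z\in\mathbb R$ and $\sigma>0$, then for every $\tau>0$ with $\tau\ne1$,*
$$D_n(\tau m)\xrightarrow{p}\Pr\{L(\tau)<1\},\qquad L(\tau)=\int_0^\tau\mathbf 1\{\sigma Z_s<z\}\,ds .$$
*The limit lies strictly between 0 and 1 for all $\tau>1$, so there is no cutoff.*

*(c) Suppose that $z_n\to-\infty$, or that $\sigma=0$ and $z_n$ is bounded above. Then there is cutoff at $t_n=\log n/\psi_n$, and $\hat h/\psi_n\xrightarrow{p}1$. If $m/\log n\to a>1/h$, then*
$$t_n=n^{\chi(a)+o(1)},\qquad \chi(a)=\max_{0\le\beta\le1}\{aF(\beta)-\beta\}.$$

*(d) If instead $m\le n$ and $\liminf m/\log n>2/H_2$, then with probability tending to one, $D_n(t)=1-1/n$ for all $t$.*

The profile in (b) equals 1 for $\tau<1$ and jumps at $\tau=1$. By the formula of Slepian (1961), the jump has size $\Phi(y)^2-\varphi(y)\{y\Phi(y)+\varphi(y)\}$, where $y=z/\sigma$ and $\Phi,\varphi$ are the standard normal distribution function and density.

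**Proof.** Constants $c,C>0$ may change from line to line and do not depend on $n$. We write "whp" for "with probability tending to one".

A *word* is an element of $\Sigma^m$. An *edge* is a pair of words that can follow each other, identified with an $(m+1)$-tuple. A *path* $\gamma=(\gamma_0,\dots,\gamma_t)$ has edges $e_s=(\gamma_s,\gamma_{s+1})$, subpaths $\gamma[i,j]$, and letters $x_1,\dots,x_{t+m}$, where $\gamma_s=x_{s+1}\cdots x_{s+m}$. It is *simple* if its words are distinct. Let $P$ be the true transition matrix on words and $P(\gamma)$ its product along $\gamma$, so that $\pi(\gamma)=\pi(\gamma_0)P(\gamma)$. Put
$$u(w)=\log(n\pi(w)),\qquad u_s=u(\gamma_s).$$

### Step 1. Word probabilities, and parts (a) and (d)

We use three standard properties of the source.

**(F1)** Forward and backward transition probabilities lie in some interval $[\delta,1-\delta]$, with $\delta>0$. Suppose that one event depends on the letters up to time $0$, and another on the letters after time $k\ge0$. Then their joint probability, divided by the product of their probabilities, lies in $[c,C]$ and equals $1+O(\rho^k)$. We take $1-\delta\le\rho<1$.

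**(F2)** The variables $\zeta_i=-\log\Pr(x_i\mid x_{i-r},\dots,x_{i-1})-h$ satisfy Donsker's theorem with variance $\sigma^2$. Moreover
$$u_s=z_n\sqrt m-\sum_{s+r<i\le s+m}\zeta_i+O(1),\qquad |u_{s+1}-u_s|\le C.$$

**(F3)** Changing one letter changes the probability of a string by a bounded factor.

Under any law with property (F3), $k$ distinct equalities between letters at different places, each place being used at most twice, hold with probability at most $e^{-ck}$. Indeed, a third of the equalities can be chosen disjoint, and each of these has conditional probability at most $1-c$ given the others.

Let $\kappa=\sum_w\pi(w)^2\asymp e^{-mH_2}$ and $\pi_{\max}=\max_w\pi(w)$. Then
$$\pi_{\max}\le e^{-cm}\sqrt\kappa,\qquad 
\pi\{\gamma_0=\gamma_s\}\le\begin{cases}C\sqrt\kappa,&0<s<m,\\ C\kappa,&s\ge m.\end{cases}\tag{1}$$
For the first bound, alter every subset of the letters of a most likely word. By (F3), this gives $\kappa\ge\pi_{\max}^2(1+c)^m$. The case $s\ge m$ follows from (F1). If $s\le\eta m$ with $\eta$ small, the probability is at most $d^s\pi_{\max}\le\sqrt\kappa$. If $\eta m<s<m$, the $m+s$ letters have the form $(vv')^kv$, where $|vv'|=s$ and $2\le k\le C$. By (F1) and monotonicity of $\ell^p$ norms, the probability is at most
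$$C\sum_v\pi(v)^{k+1}\sum_{v'}\pi(v')^k\le Ce^{-(m+s)H_2/2}.$$

By (F1), rotating the sample changes its probability by a bounded factor. So (1) also applies to words read around the circle, and some word is repeated with probability at most $C(n^2\kappa+nm\sqrt\kappa)$. This tends to zero for $m=\lceil(2+\epsilon)\log n/H_2\rceil$. For that order and all larger ones, the fitted chain is whp a rotation of $n$ states. This proves (d).

Now let $z_n\to\infty$ and $t\le2m$. By (F2), a $\pi$-distributed path of length $t$ has $\min_su_s\ge\sqrt m$ whp. For a word or edge $v$, (F1) bounds the variance of its non-cyclic count by $Cmn\pi(v)$. Hence
$$E\Big|\frac{\hat N_v}{n\pi(v)}-1\Big|\le C\sqrt{\frac m{n\pi(v)}}+\frac{Cm}n .$$
Along such a path these errors sum to $o(1)$. The fitted and true laws of paths of length $t$ are therefore $o_p(1)$ apart in total variation.

Under the true law, $\gamma_0$ and $\gamma_t$ are asymptotically independent if $t\ge(1+\epsilon)m$. If $t\le(1-\epsilon)m$, they overlap in at least $\epsilon m$ letters, which has probability $o(1)$ for independent words. This proves (a).

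### Step 2. The rate of branching

From now on $z_n\le C$, so $m\asymp\log n$. Define
$$\phi(w)=\min\{1,n\pi(w)\},\qquad \frac1b=\sum_w\pi(w)\phi(w),\qquad \lambda=\kappa^{-1/2}.$$
Since $\phi(w)\ge\pi(w)/\max\{\pi_{\max},1/n\}$, (1) and the assumption on $m$ give
$$1\le b\le n^{-c}\lambda,\qquad \lambda\le n^{1-c}.\tag{2}$$
We only consider times $1\le t\le Cbm$. By (1) and (2), a $\pi$-distributed path of length $t$ is whp simple, and two independent ones are whp disjoint. Also, the word at a given position of the sample is repeated with probability at most $C/b+Cm\sqrt\kappa\le C/b$.

For an edge $e$ leaving $w$, we have $\psi(e)=E\log\{1+V/(1+U)\}$. Here $U,V$ are independent Poisson variables with means $n\pi(e)$ and $n\pi(w)-n\pi(e)$. It follows that
$$\psi(e)\le-\log P(e),\qquad \psi(e)+\log P(e)\to0\ \text{ as }u(w)\to\infty,\qquad \psi(e)\asymp\phi(w).\tag{3}$$
The first two statements are Jensen's inequality and the law of large numbers. For the third, when $n\pi(w)$ is bounded, use $\log2\cdot\Pr(U=0,V\ge1)\le\psi(e)\le EV$. In particular $t_n\asymp bm$. Write $\Psi(\gamma)=\sum_s\psi(e_s)$ and $\phi_s=\phi(\gamma_s)$.

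Let $\Gamma(\beta)=\beta\log n-mF(\beta)$, so that $E_\pi e^{\beta u}\asymp e^{\Gamma(\beta)}$. Let $\beta_0$ minimize $\Gamma$ on $[0,1]$. Under the tilted law proportional to $\pi e^{\beta u}$, the variables $\exp\{\pm(u-\Gamma'(\beta))/\sqrt m\}$ have bounded means, because $\Gamma''\le Cm$. Thus $|u-\Gamma'(\beta)|\le C\sqrt m$ with tilted probability at least $1/2$.

For $\beta=\beta_0$, this event implies $\phi e^{-\beta_0u}\ge e^{-C\sqrt m}$, whether $\beta_0$ is $0$, $1$ or interior. As $\phi\le e^{\beta_0u}$ always, we obtain
$$1/b=\exp\{\Gamma(\beta_0)+O(\sqrt m)\}.\tag{4}$$
This gives the exponent $\chi(a)$ in (c).

We have $\Gamma'(\beta_0)\le C\sqrt m$. Chernoff's bound with parameter $\beta_0+m^{-1/5}$, together with (4), gives $\pi\{u>m^{9/10}\}\le e^{-\sqrt m}/b$. Also $E\sum_s\phi_s\le Cm$. Hence whp, with $\mu_s=n\pi(\gamma_s)$,
$$\mu_s\le n^{o(1)}\phi_s\ \text{ for all }s\le t,\qquad \sum_s\mu_s\le n^{o(1)}.\tag{5}$$

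**In case (c),** for any deterministic $0\le i\le j\le t$,
$$\Psi(\gamma[i,j])=(j-i)\psi_n+o_p(m)\quad\text{under }\pi.\tag{6}$$
If $\sigma=0$, then $\psi$ is constant and there is nothing to prove. Otherwise $z_n\to-\infty$, so $\beta_0\sqrt m\to\infty$. We first show that
$$1/b\ge c\exp\{\Gamma(\beta_0)-C\beta_0\sqrt m\}.$$
For $\beta_0$ bounded away from zero, this is (4). For small $\beta_0$ we have $\Gamma'(\beta_0)=0$, and $\Gamma''\asymp m$ nearby. Tilting by $\beta_0+C_1/\sqrt m$, with $C_1$ large, then gives the event $0\le u\le C\sqrt m$ probability at least $1/2$. Undoing the tilt proves the bound.

For $s\le m$, use $\phi\le e^{\beta_0u/2}$ and (F1) to get
$$E\phi_0\phi_s\le C\exp\big\{\Gamma(\beta_0)-s[2F(\beta_0/2)-F(\beta_0)]\big\}\le C\exp\{\Gamma(\beta_0)-cs\beta_0^2\}.$$
This is $o(1/b)$ uniformly for $\epsilon m\le s\le m$, and always $E\phi_0\phi_s\le1/b$. At lags $s>m$, the covariance of $\psi$ is $O(\rho^{s-m}/b^2)$. The variance in (6) is therefore $o(tm/b)=o(m^2)$.

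### Step 3. A solvable model for the counts

Add a vertex $*$, joined to and from every word. With $\theta=1-1/\lambda$, give the edges the weights
$$\nu_{ww'}=\theta P(w,w'),\qquad \nu_{*w}=n\pi(w)/\lambda,\qquad \nu_{w*}=1/\lambda .$$
A *network* is an array $N=(N_e)$ of nonnegative integers whose inflow and outflow at each vertex $w$ have a common value $N_w$. Put $|N|=\sum_{w\ne*}N_w$. Define a law on networks by
$$\mathbb Q(N)\propto\prod_{w\ne*}N_w!\ \prod_e\frac{\nu_e^{N_e}}{N_e!}.$$

Given $N$, make $N_e$ copies of each edge. At each word, independently, match the incoming copies to the outgoing copies by a uniform bijection.

Consider a list $\boldsymbol\omega$ of walks, which may visit $*$. Let $k_e$ count its traversals of $e$, let $k_w$ count its interior visits to $w$, and let $\nu(\boldsymbol\omega)=\prod\nu_e^{k_e}$. With $(a)_k$ denoting a falling factorial, set
$$A(\boldsymbol\omega)=\prod_e(N_e)_{k_e}\Big/\prod_{w\ne*}(N_w)_{k_w},$$
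taken as zero if some $k_e>N_e$. Given $N$, this is the expected number of realizations of $\boldsymbol\omega$ by distinct edge copies that are matched at all interior words. Cancelling factorials gives
$$\mathbb Q(N)A(\boldsymbol\omega)\propto\nu(\boldsymbol\omega)\prod_{w\ne*}(N_w-k_w)!\prod_e\frac{\nu_e^{M_e}}{M_e!},\qquad M_e=N_e-k_e.\tag{7}$$
Here $N_w-k_w$ is the outflow of $M$ at $w$ plus the number of walks starting at $w$. We draw two consequences.

**Rerouting.** Suppose that two lists have the same endpoints and the same $k_e$ on all edges touching a set $K$ of words. Let $\mathcal F_K$ be generated by the counts of those edges. Summing (7) over $M$ gives
$$\frac{E[A(\boldsymbol\omega)\mid\mathcal F_K]}{\nu(\boldsymbol\omega)}=\frac{E[A(\boldsymbol\omega')\mid\mathcal F_K]}{\nu(\boldsymbol\omega')}.\tag{8}$$

**Decomposition.** Follow the matching from each edge copy leaving $*$ until it returns to $*$. Call the resulting walks *strands*, and list them in random order. Given $N$, a list $\boldsymbol\omega$ of $J=N_*$ strands has probability $A(\boldsymbol\omega)/J!$. By (7), the strands form a Poisson process of intensity $\nu$.

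Thus there are $\mathrm{Poisson}(n/\lambda)$ strands. They are independent stationary paths of the source, each with a geometric number of words, of mean $\lambda$. The remainder $M$ is independent of them, and has the law $\mathbb Q$ conditioned on avoiding $*$.

By MacMahon's master theorem, the total weight of the networks avoiding $*$ is $1/\det(I-\theta P)$, and the same formula holds for perturbed weights (see Le Jan, 2015). So $\mathbb Q$ is well defined, and differentiation gives
$$EM_w=\sum_{k\ge1}\theta^kP^k(w,w).$$
By (F1), $\operatorname{tr}P^k\le C$ for $k\ge1$, and $P^k(w,w')\le C\pi(w')$ for $k\ge m$. Together with (1), this yields
$$E|M|\le C\lambda,\qquad \sum_w\phi(w)EM_w\le C(m+\lambda/b),\qquad \sum_w\pi(w)EM_w\le Cm/\lambda.\tag{9}$$

### Step 4. Comparison with the sample

For a network $N$, put $\pi_N(w)=N_w/n$. For an edge $e=(w,w')$, put $P_N(e)=N_e/N_w$ and $P_N^*(e)=N_e/N_{w'}$, with $0/0=0$. Extend these forward and backward probabilities to paths by multiplication. On paths of length $t$ avoiding $*$, define
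$$q_N(\gamma)=\pi_N(\gamma_0)P_N(\gamma)=\pi_N(\gamma_t)P_N^*(\gamma).$$
Then $q_{\hat N}$ is the law of the stationary fitted chain. We claim that the sample and $N\sim\mathbb Q$ can be coupled so that
$$\|q_{\hat N}-q_N\|_1+\|\hat\pi-\pi_N\|_1\xrightarrow{p}0.\tag{10}$$

First let $N',N''$ be networks with $N'\le N''$ on words and on edges between words. The measure
$$\tilde q(\gamma)=\pi_{N''}(\gamma_0)\prod_s\frac{N'_{e_s}}{N''_{\gamma_s}}$$
lies below both $q_{N'}$ and $q_{N''}$. After each step it puts mass at most $N'_w/n$ on $w$, by induction. Adding up the mass lost at each step shows that its total mass is at least
$$\frac{|N'|}n-\frac tn\Big(N'_*+\sum_{w\ne*:\,N'_w>0}(N''_w-N'_w)\Big).$$
If this tends to 1 and $|N''|/n\to1$, then $\|q_{N'}-q_{N''}\|_1+\|\pi_{N'}-\pi_{N''}\|_1\to0$.

Draw the number and lengths of the strands independently of the source. Cut segments of these lengths from the infinite word sequence of the source, skipping $\lceil\log^2n\rceil$ positions before each segment. By (F1), the segments can be coupled to agree whp with independent strands.

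Let $N'$ count the strands that end by time $n$. The length of the whole layout has mean $n+O(n\log^2n/\lambda)$ and variance $O(n\lambda)$. Whp no strand is longer than $\lambda\log^2n$. So whp at most $n^{1-c}$ sample positions, and at most $n^{1-c}$ strand positions, are not counted in $N'$. Given the layout, each of them carries a word of $N'$ with probability at most $C/b$.

Using (9) for the remainder, both $N''=\hat N$ and $N''=N$ satisfy
$$N'_*+\sum_{w\ne*:\,N'_w>0}(N''_w-N'_w)=O_p\big(n/\lambda+n^{1-c}/b+m\big)=o_p(n/t).$$
This proves (10). In particular, $q_N$ has total mass $1+o_p(1)$.

We also need a law of large numbers. For any deterministic functions $H=H_n$ with values in $[0,1]$,
$$\sum_{\gamma,\gamma'}q_N(\gamma)q_N(\gamma')H(\gamma,\gamma')=\sum_{\gamma,\gamma'}\pi(\gamma)\pi(\gamma')H(\gamma,\gamma')+o_p(1).\tag{11}$$
For disjoint simple paths, $n^2q_N(\gamma)q_N(\gamma')=A(\gamma,\gamma')$. So the left side is at least $E[T\mid N]$, where $n^2T$ sums $H$ over all pairs of disjoint simple subpaths of length $t$ taken from two different strands.

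The variable $n^2T$ is a Poisson $U$-statistic whose kernel is bounded by the product of the strand lengths. Hence $\operatorname{Var}T\le C\lambda/n$. Also $ET$ is the sum on the right of (11), up to $o(1)$. This proves one inequality, and replacing $H$ by $1-H$ proves the other.

In particular, $q_N(\mathcal A)=\pi(\mathcal A)+o_p(1)$ for deterministic sets $\mathcal A$ of paths.

### Step 5. The counts along a typical path

Let $\mathbb M(N,\gamma)=\mathbb Q(N)q_N(\gamma)$. By (9), its total mass is at most $1+o(1)$. For simple $\gamma$, the quantity $nq_N(\gamma)=A(\gamma)$ is at least the conditional expected number of occurrences of $\gamma$ in the strands. The Mecke formula (Last and Penrose, 2017) therefore gives, for $H\ge0$,
$$E[q_N(\gamma)H(N)]\ge\theta^t\pi(\gamma)\,EH(N+\bar\gamma).$$
Here the strand $\bar\gamma$ extends $\gamma$ in both directions by the source chain, killed with probability $1/\lambda$ per step.

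For $H=1$ the right sides sum to $1-o(1)$. So, up to $o(1)$ in total variation, $\mathbb M$ is obtained by drawing $\gamma\sim\pi$ and adding $\bar\gamma$ to an independent *background* with law $\mathbb Q$. In this step we work with that description.

Let $K$ be the set of words of $\gamma$. Start the killed chain at $\gamma_s$, and let $r_s$ be the probability that its first step is not an edge of $\gamma$ and that it is in $K$ at some positive time. Define $r_s^*$ in the same way for the reversed chain. We claim that whp
$$r_t+r_0^*+\sum_s\mu_s(r_s+r_s^*)\le n^{-c}.\tag{12}$$

Returns after $m$ or more steps contribute at most $C\lambda\pi(K)\le n^{-c}$ to each $r_s$, by (2) and (5). Consider a return from $\gamma_s$ to $\gamma_j$ after $k<m$ steps. We cannot have $j=s+k$, since the first new letter differs from that of $\gamma$.

If $|j-s|<m$, the return imposes $m$ equalities between letters at different places. The joint law of the old and new letters, reweighted by $\phi_s$, has property (F3). So this return contributes at most $e^{-cm}/b$ to $E\phi_sr_s$. If $|j-s|\ge m$, it contributes at most $C\pi_{\max}/b$, by (F1).

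Summing over $s,j,k$ gives at most $Cm(m^2e^{-cm}+mt\pi_{\max})\le n^{-c}$. Markov's inequality and (5) now bound $\sum_s\mu_sr_s$. The same argument without the weight bounds $r_t$, and time reversal completes the proof of (12).

By (9) and (12), the following hold whp. The remainder misses $K$, the two extensions of $\gamma$ miss $K$, and every background strand that meets $K$ does so in a single *run* $\gamma[i,j]$. Given $\gamma$, the numbers $R_{ij}$ of such strands are independent Poisson variables.

We may replace their means by
$$\mu_{ij}=n\,\pi\{\gamma':\ [i,j]\text{ is a maximal interval of times at which }\gamma'\text{ and }\gamma\text{ agree}\}.$$
Indeed, the two means differ by at most $n\pi(\gamma[i,j])\{(j-i+2)/\lambda+r_j+r_i^*\}$, and
$$\mu_{ij}\le n\pi(\gamma[i,j])\le\mu_s\rho^{\,j-i}\qquad(i\le s\le j).\tag{13}$$
By (5) and (12) the differences sum to $o(1)$, which bounds the cost in total variation.

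We then have, for $s<t$,
$$N_{e_s}=1+U_s,\qquad N_{\gamma_s}=1+U_s+V_s,\qquad\text{where } U_s=\sum_{i\le s<j}R_{ij},\quad V_s=\sum_{i\le s}R_{is}.$$
For each $s$, the variables $U_s,V_s$ are independent and Poisson, with means $n\pi(e_s)$ and $\mu_s-n\pi(e_s)$.

**Information.** Put $I(\gamma)=-\log P_N(\gamma)$. The sum $\sum_s\log\{1+V_s/(1+U_s)\}$, which equals $I(\gamma)$ whp, has conditional mean $\Psi(\gamma)$. Adding a run $[i,j]$ changes only the terms with $s\in[i,j]$. Each changes by at most $V_s/(1+U_s)^2+1/(1+U_s)$, which has $L^2$ norm at most $C/(1+\mu_s)$.

The Poisson Poincaré inequality (Last and Penrose, 2017) bounds the variance by the intensity-weighted sum of the mean squared changes. By (13), the conditional variance is thus at most
$$C\sum_{i\le j}(j-i+1)\rho^{\,j-i}\sum_{s=i}^j\frac{\mu_s}{(1+\mu_s)^2}\le C\sum_s\phi_s=O_p(m).$$
The same calculation applies to subpaths. For deterministic $i\le j$ we obtain
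$$I(\gamma[i,j])=\Psi(\gamma[i,j])+o_p(m)\quad\text{under }\mathbb M.\tag{14}$$

**Regularity.** An *exit* is an edge of positive count from some $\gamma_i$, $i<t$, to a word outside $K$. An *entry* is an edge of positive count from a word outside $K$ to some $\gamma_j$, $j>0$. Call $(N,\gamma)$ *regular* if the following conditions hold.

- **(R1)** The path $\gamma$ is simple, its edges are the only edges of positive count within $K$, and $\sum_sN_{\gamma_s}\le n^{\varepsilon}$.
- **(R2)** From the end of any exit, the killed chain avoids $K$ with probability at least $1-\varepsilon$. So does the reversed killed chain from the start of any entry.
- **(R3)** No suffix of an exit with more than $\varepsilon m$ letters is a prefix of an entry.

For fixed $\varepsilon>0$, (R1) and (R2) hold whp by (5) and (12), since the background strands visit $\gamma_s$ with probability at most $\mu_s$.

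For (R3), suppose that an exit at $i$ and an entry at $j$ overlap in $k>\varepsilon m$ letters. Then the last $k-2$ letters of $\gamma_i$ equal the first $k-2$ letters of $\gamma_j$. These two strings occupy different places in $x_1,\dots,x_{t+m}$, since otherwise the exit would be $e_i$.

In addition, one run ends at $i$ and one starts at $j$. By (5) and (13), whp no run is longer than $m$. Discarding such runs, this last event has conditional probability at most $\phi_i\phi_j$ if $|i-j|>m$, and at most $\phi_i$ otherwise. Apply (F3) to $\pi$ reweighted by these factors. The expected number of violations is at most
$$Cme^{-c\varepsilon m}\,(mt/b+t^2/b^2)\to0 .$$

So the pair is whp regular for some $\varepsilon=\varepsilon_n\to0$, which we now fix.

### Step 6. A second path with the same endpoints

For a deterministic set $\mathcal A$ of paths of length $t$, let
$$f_{\mathcal A}(w,w')=\frac1{\pi_N(w')}\sum_{\gamma'}P_N(\gamma'),$$
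where the sum is over simple $\gamma'\in\mathcal A$ from $w$ to $w'$.

Fix $\gamma$. Both regularity and $q_N(\gamma)$ are $\mathcal F_K$-measurable. For an exit $\xi$ at $i$ and an entry $\xi'$ at $j$, put
$$a(\xi)=P_N(\gamma[0,i]\xi),\qquad a^*(\xi')=P_N^*(\xi'\gamma[j,t]).$$
Each of $a$ and $a^*$ has total mass at most 1. For $j>i+m$, put
$$G(\xi,\xi')=\frac{\pi\{\gamma'\in\mathcal A:\ \gamma'\text{ begins with }\gamma[0,i]\xi\text{ and ends with }\xi'\gamma[j,t]\}}{\pi(\gamma[0,i]\xi)\ \pi(\xi'\gamma[j,t])},$$
and put $G=0$ otherwise. The two prescribed strings share at most one place, so (F1) gives $G\le1+C\rho^{\,j-i-m}$ for $j>i+m$.

The central estimate is that, uniformly over regular pairs,
$$E[f_{\mathcal A}(\gamma_0,\gamma_t)\mid\mathcal F_K]\le ne^{-I(\gamma)}+\sum_{\xi,\xi'}a(\xi)a^*(\xi')G(\xi,\xi')+o(1).\tag{15}$$

A contributing path $\gamma'$ consists of stretches of $\gamma$ and of $k\ge0$ excursions $\omega_1,\dots,\omega_k$ outside $K$. Excursion $\omega_l$ begins with an exit $\xi_l$ and ends with an entry $\xi_l'$. As $\gamma'$ is simple, $\prod_lP_N(\omega_l)$ equals $A(\omega_1,\dots,\omega_k)$ divided by the counts of the $k$ starting words.

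Apply (8) to every list $\boldsymbol\omega'$ whose $l$-th walk begins with $\xi_l$, ends with $\xi_l'$, has its interior outside $K$, and visits $*$ exactly once. Once copies of all the $\xi_l$ and $\xi'_l$ are chosen, the matching determines at most one such list. Hence
$$\sum_{\boldsymbol\omega'}A(\boldsymbol\omega')\le\prod_lN_{\xi_l}N_{\xi_l'} .$$
On the other hand, (R2) gives
$$\sum_{\boldsymbol\omega'}\nu(\boldsymbol\omega')\ge\prod_l(1-\varepsilon)^2\,\theta P(\xi_l)\cdot\theta n\pi(\xi_l').$$
Since $\nu(\omega_l)\le\theta^2P(\omega_l)$, we conclude that
$$E\Big[\prod_lP_N(\omega_l)\,\Big|\,\mathcal F_K\Big]\le\prod_l\frac{P_N(\xi_l)}{(1-\varepsilon)^2}\cdot\frac{P(\omega_l)}{P(\xi_l)\pi(\xi_l')}\cdot\frac{N_{\xi_l'}}n .\tag{16}$$

We now sum according to the number $k$ of excursions.

If $k=0$, then $\gamma'=\gamma$, which contributes at most $ne^{-I(\gamma)}$.

If $k=1$, the excursion has the same length $j-i$ as the stretch it replaces. A path of given length at most $m$ is determined by its endpoints, so $j>i+m$. Moreover
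$$\frac{N_{\xi'}}n\cdot\frac{P_N(\gamma[j,t])}{\pi_N(\gamma_t)}=a^*(\xi'),\qquad 
\frac{P(\omega_1)}{P(\xi)\pi(\xi')}=\frac{\pi(\gamma')}{\pi(\gamma[0,i]\xi)\,\pi(\xi'\gamma[j,t])}.$$
So these paths contribute at most $(1-\varepsilon)^{-2}$ times the bounded sum in (15).

Let $k\ge2$. Sum $P(\omega)/\{P(\xi)\pi(\xi')\}$ over the excursions with a given length, exit and entry. By (F1), the sum is at most $C$ if the letters of $\xi$ and $\xi'$ do not overlap. It is at most $C/\pi(v)$ if they overlap in the string $v$. By (R3), it is $n^{o(1)}$ in either case.

By (R1), summing a factor of (16) over exits and entries then gives at most $n^{-1+o(1)}$ for each length. The exits and entries determine the stretches along $\gamma$, which have weight at most 1. The length of the last excursion is determined by the other choices. Since $\pi_N(\gamma_t)\ge1/n$ and $t\le n^{1-c}$, these paths contribute at most
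$$n\sum_{k\ge2}t^{k-1}\big(n^{-1+o(1)}\big)^k=o(1).$$
This proves (15).

### Step 7. Two bounds on the distance

Write $\int$ for summation against $\pi_N\otimes\pi_N$. Let $q_N(w,w')$ be the mass of the paths from $w$ to $w'$. By (10),
$$D_n(t)=1-\sum_{w,w'}\min\{q_N(w,w'),\ \pi_N(w)\pi_N(w')\}+o_p(1).$$

**Lower bound.** From any word, at most $n^{1-\epsilon}$ paths have $I\le(1-\epsilon)\log n$. Those of their endpoints whose count is at most $n^{\epsilon/2}$ have total $\pi_N$-mass at most $n^{-\epsilon/2}$. Using (R1), (11) and (14), we get
$$D_n(t)\ge\pi\{\Psi(\gamma)\le(1-2\epsilon)\log n\}-o_p(1).\tag{17}$$

**Upper bound.** Suppose that we have a set $\mathcal A$, a function $G_0:\mathcal A\to[0,1]$, and a function $g(w,w')\in[0,1]$, which may depend on $N$. Suppose also that we have a set of *good* regular pairs, $\mathcal F_K$-measurable for each $\gamma$, with the following properties.

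1. Good pairs have $\gamma\in\mathcal A$. The other pairs with $\gamma\in\mathcal A$ have $\mathbb M$-measure $o(1)$.
2. On good pairs, $g(\gamma_0,\gamma_t)\ge G_0(\gamma)$, and the right side of (15) is at most $G_0(\gamma)+o(1)$, uniformly.
3. $\int g\le\pi(\mathcal A)+o_p(1)$.

Then
$$D_n(t)\le1-\pi(\mathcal A)+o_p(1).\tag{18}$$

To see this, restrict $q_N$ to good paths, and let $f\le f_{\mathcal A}$ be the density of its endpoint measure. By (11) and property 1, $\int f=\pi(\mathcal A)+o_p(1)$. For fixed $\eta>0$, property 2 gives
$$E\int\frac{f^2}{g+\eta}\le E_{\mathbb M}\Big[\frac{f_{\mathcal A}(\gamma_0,\gamma_t)}{G_0(\gamma)+\eta};\ \text{good}\Big]\le\pi(\mathcal A)+o(1).$$
By property 3, on an event of probability $1-o(1)$,
$$0\le\int\frac{(f-g-\eta)^2}{g+\eta}\le\int\frac{f^2}{g+\eta}-\pi(\mathcal A)+\eta+o(1).$$
The expectation of the right side over this event is at most $\eta+o(1)$. Apply the Cauchy–Schwarz inequality and let $\eta\downarrow0$, to get $\int|f-g|\xrightarrow{p}0$. Since $g\le1$, it follows that $\int\min(f,1)\ge\pi(\mathcal A)-o_p(1)$. This is (18).

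### Step 8. Proof of (c)

By (6) and (17), $D_n((1-\epsilon)t_n)\xrightarrow{p}1$.

Next, $\liminf t_n/m\ge1$. Along subsequences with $z_n\to-\infty$, this holds because $b\to\infty$. Along those with $z_n$ bounded, it follows from $\psi_n\le h$ and $\log n\sim mh$.

Let $t=(1+\epsilon)t_n$, and fix $\eta>0$ with $(1-2\eta)(1+\epsilon)>1$. Take $\mathcal A$ to be all paths, and $G_0=g=1$. Call a regular pair good if $I(\gamma)\ge(1+\epsilon/2)\log n$ and the first and last $\eta t$ steps each carry information at least $\eta\log n$. Property 1 follows from (6) and (14), and property 3 is clear.

On good pairs, $a$ has mass at most $n^{-\eta}$ on exits after time $\eta t$. By (R1), $a^*$ has mass at most $n^{-\eta+o(1)}$ on entries before time $(1-\eta)t$. For the remaining exits and entries, $j-i-m\to\infty$, so $G\le1+o(1)$. Thus property 2 holds, and (18) gives $D_n(t)\xrightarrow{p}0$.

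It remains to identify $\hat h$. Take $t=t_n$. By (6), (10), (14) and (R1), paths of total $q_{\hat N}$-mass $1-o_p(1)$ satisfy
$$\hat P(\gamma)\le nq_{\hat N}(\gamma)\le2nq_N(\gamma)\le n^{-1+o(1)}.$$
The nonnegative variable $-\log\hat P(\gamma)$ has mean $t\hat h$ under $q_{\hat N}$. Hence $\hat h\ge(1-o_p(1))\psi_n$.

For the reverse inequality, write $n\hat h=\sum_wH((\hat N_{ww'})_{w'})$, where $H(k)=\sum_ik_i\log(|k|/k_i)$. The function $H$ is increasing in each coordinate. Deleting one transition from the sample lowers $n\hat h$ by at most $1+\log n$. It has no effect if the initial word of that transition is not repeated.

Keep only the transitions that lie in a strand of $N'$ visiting their initial word exactly once. By Step 4 and (1), the number of deleted transitions with a repeated initial word is $O_p(n^{1-c}/b+nm/\lambda)=O_p(n^{1-c}/b)$. At each word, the kept counts are bounded by independent Poisson variables with means at most $n\pi(e)$. For means exactly $n\pi(e)$, size-biasing gives $\sum_wEH=n\psi_n$.

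So $\hat h\le T+o_p(\psi_n)$ for some $T\ge0$ with $ET\le\psi_n$. Together with the lower bound, this forces $\hat h/\psi_n\xrightarrow{p}1$.

### Step 9. Proof of (b)

Here $b\asymp1$, $\log n\sim mh$ and $t=\lfloor\tau m\rfloor$. By (F2), the process $u_{\lfloor sm\rfloor}/\sqrt m$ converges weakly to $z-\sigma Z_s$ on $[0,\tau]$. The limit is continuous and almost surely spends zero time at 0.

Divide $[0,t]$ into blocks of length $\eta m$. As $n\to\infty$ and then $\eta\to0$, all but a vanishing fraction of the blocks have either $u>m^{1/3}$ throughout or $u<-m^{1/3}$ throughout. Applying (3) and the law of large numbers on each block gives
$$\frac{\Psi(\gamma)}{\log n}=\frac1m\#\{s<t:u_s>0\}+o_p(1)\xrightarrow{d}L(\tau).\tag{19}$$

Split $B$ on $[0,\tau+1]$ into a bridge and a linear part. This writes $Z$ as a continuous process plus an independent nondegenerate Gaussian constant. As a function of that constant, $L(\tau)$ runs from $\tau$ to $0$, and is strictly decreasing wherever it lies in $(0,\tau)$. So $\Pr\{L(\tau)=1\}=0$ for $\tau\ne1$, and $0<\Pr\{L(\tau)<1\}<1$ for $\tau>1$. The lower bound in (b) now follows from (17) and (19).

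For the upper bound, call a word *high* if $u>-m^{1/3}$. Let $S$ and $S'$ be the first and last high times of $\gamma$, and put $\gamma^-=\gamma[0,S]$ and $\gamma^+=\gamma[S',t]$.

The splitting of $Z$ shows that its minimum over any fixed interval has no atom. So the limit process takes positive values arbitrarily near its first and last nonnegative times. We can therefore choose $k=k_n$, with $\sqrt m\le k=o(m)$, such that whp, whenever $S$ exists, $u$ exceeds $m^{1/3}$ somewhere in $[S,S+k/2]$ and somewhere in $[S'-k/2,S']$.

Call the letter positions $(S+m,S+m+2k]$ and $(S'-2k,S']$ the *buffers*. Define $\tilde u_s$ by the formula in (F2), omitting the $O(1)$ term and every $\zeta_i$ that involves a buffer letter. Donsker's theorem gives $\max_s|u_s-\tilde u_s|=o_p(\sqrt m)$. Let
$$\mathcal A=\big\{S\text{ exists},\ \ S'-S\ge m+5k,\ \ \#\{s<t:\tilde u_s>0\}\ge(1+\epsilon)m\big\}.$$
Then $\liminf\pi(\mathcal A)\ge\Pr\{L(\tau)>1+\epsilon\}$.

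Given $\gamma^-$ and $\gamma^+$, membership in $\mathcal A$ is an event about the letters between the buffers. Let $G_0(\gamma^-,\gamma^+)$ be its stationary probability, taken as zero if the lengths violate $S'-S\ge m+5k$. By (F1),
$$\sum_{\gamma^-,\gamma^+}\pi(\gamma^-)\pi(\gamma^+)G_0(\gamma^-,\gamma^+)=\pi(\mathcal A)+o(1).\tag{20}$$
Here $\gamma^-$ ranges over the paths whose only high word is the last, and $\gamma^+$ over those whose only high word is the first. Likewise, for $\gamma\in\mathcal A$,
$$G(\xi,\xi')=G_0(\gamma^-,\gamma^+)+o(1)\quad\text{if }S\le i<S+k\text{ and }S'-k<j\le S'.\tag{21}$$

Define
$$g(w,w')=\sum P_N(\gamma^-)P_N^*(\gamma^+)G_0(\gamma^-,\gamma^+),$$
where $\gamma^-$ starts at $w$ and $\gamma^+$ ends at $w'$. Both families consist of stopped paths, so $g\le1$. The mass killed within $t$ steps is $o_p(1)$, so (11) and (20) give property 3.

Call a regular pair with $\gamma\in\mathcal A$ good if all of the following hold.

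- $I(\gamma)\ge(1+\epsilon/2)\log n$.
- $N_{\gamma_s}=1$ for $s<S$ and for $s>S'$.
- Whenever $u_s\ge m^{1/3}/2$, both $P_N(e_s)$ and $P_N^*(e_{s-1})$, where defined, are at most $1-\delta/2$.

On $\mathcal A$, each condition fails with $\mathbb M$-measure $o(1)$. For the first, use (14) and (19). For the second, use $\mu_s\le e^{-m^{1/3}}$. For the third, apply Chebyshev's inequality to the Poisson counts of Step 5. This gives property 1.

On a good pair, $P_N(\gamma^-)=P_N^*(\gamma^+)=1$, so $g(\gamma_0,\gamma_t)\ge G_0(\gamma^-,\gamma^+)$. There are no exits before $S$ and no entries after $S'$.

Remove from the good set the paths, of probability $o(1)$, for which the defining property of $k$ fails. Since $|u_{s+1}-u_s|\le C$, each of $[S,S+k)$ and $(S'-k,S']$ then contains at least $cm^{1/3}$ times with $u_s\ge m^{1/3}/2$. Hence $a$ and $a^*$ have mass $o(1)$ outside the ranges in (21), and property 2 follows.

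By (18), $D_n(t)\le\Pr\{L(\tau)\le1+\epsilon\}+o_p(1)$. Letting $\epsilon\downarrow0$ completes the proof. ∎

## 3 Example

The thresholds and exponents in Theorem 2.1 depend on the source only through $F$. We compute them for the binary context tree considered by Majumder, Martin and Lahiri (2026), with its depth held fixed while the fitted order grows.

**Example 3.1.** *Let $\Sigma=\{0,1\}$. Suppose that the next letter is 1 with probability $p_j\in(0,1)$ when the current run of ones has length $j\ge0$, and that $p_j=p_r$ for $j\ge r$. Put $f_j=p_0\cdots p_{j-2}(1-p_{j-1})$ for $j\ge1$. Then for $\beta>-1$, $F(\beta)$ is the unique solution of*
$$\sum_{j\ge1}f_j^{1+\beta}e^{jF(\beta)}=1,$$
*and*
$$h=-\frac{\sum_jf_j\log f_j}{\sum_jjf_j},\qquad \sigma^2=\frac{\sum_jf_j(\log f_j+jh)^2}{\sum_jjf_j}.$$
*The window without cutoff is present unless every $p_j$ equals $1/2$.*

**Proof.** The gaps between zeros are independent with law $(f_j)$. Let $c_k$ be the sum of $\Pr(v\mid0)^{1+\beta}$ over the strings $v$ of length $k$ that end in 0, with $c_0=1$. Then $c_k=\sum_{j\le k}f_j^{1+\beta}c_{k-j}$. By (F1), $c_k\asymp\sum_{v\in\Sigma^k}\pi(v)^{1+\beta}$.

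Since $f_j$ is eventually geometric, the stated equation has a unique root. The renewal theorem identifies this root with $F(\beta)$. Differentiating twice at $\beta=0$ gives $h$ and $\sigma^2$. Finally, $\sigma=0$ means that $f_j=e^{-jh}$ for all $j$, and hence that $f_j=2^{-j}$. ∎

In the exceptional case the cutoff time has a closed form.

**Corollary 3.1.1.** *Suppose that the source is a fair coin, that $\mu=n2^{-m}$ is bounded, and that $m\le(2-\epsilon)\log_2n$. Then there is cutoff at $\log n/\{\ell(\mu)-\ell(\mu/2)\}$. If $\mu\to0$, this time is asymptotic to $2^{m+1}(\log_2n)/n$.*

**Proof.** Here $h=H_2=\log2$ and $\psi_n=\ell(\mu)-\ell(\mu/2)$. Apply Theorem 2.1(c), and note that $\ell(\mu)\sim\mu\log2$ as $\mu\to0$. ∎

## 4 Conclusion

For positive Markov sources of fixed order, a fitted chain of growing order $m\le(2-\epsilon)\log n/H_2$ forgets a typical initial state once its path has gathered information $\min(mh,\log n)$. Away from $m=\log n/h$, information accumulates at an essentially deterministic rate, which produces cutoff. Near that order, a chain fitted to a non-uniform source alternates between words seen many times and words seen once. Only the former supply information, and the time spent among them remains random in the limit.

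The theorem does not treat the worst initial state, the width of the cutoff, or the boundary $m\sim2\log n/H_2$. It also concerns the full model of order $m$. Fitted VLMCs and sparse Markov models pool counts over different words, so the rerouting identity does not apply to them directly, and we leave their case open.

## References

Ben-Hamou, A. and Salez, J. (2017). Cutoff for nonbacktracking random walks on sparse random graphs. *Annals of Probability* 45.

Berestycki, N., Lubetzky, E., Peres, Y. and Sly, A. (2018). Random walks on the random graph. *Annals of Probability* 46.

Bordenave, C., Caputo, P. and Salez, J. (2018). Random walk on sparse random digraphs. *Probability Theory and Related Fields* 170.

Bordenave, C., Caputo, P. and Salez, J. (2019). Cutoff at the "entropic time" for sparse Markov chains. *Probability Theory and Related Fields* 173.

Bühlmann, P. and Wyner, A. J. (1999). Variable length Markov chains. *Annals of Statistics* 27.

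Collet, P., Duarte, D. and Galves, A. (2005). Bootstrap central limit theorem for chains of infinite order via Markov approximations. arXiv:math/0505232.

Diaconis, P. and Freedman, D. (1980). De Finetti's theorem for Markov chains. *Annals of Probability* 8.

Hermon, J. and Olesker-Taylor, S. (2021). Cutoff for almost all random walks on Abelian groups. arXiv preprint.

Karlin, S. and Ost, F. (1988). Maximal length of common words among random letter sequences. *Annals of Probability* 16.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Le Jan, Y. (2015). Markov loops, free field and Eulerian networks. *Journal of the Mathematical Society of Japan* 67.

Majumder, T., Martin, D. E. K. and Lahiri, S. N. (2026). Large sample properties of higher order Markov models. arXiv:2608.20321.

Marton, K. and Shields, P. C. (1994). Entropy and the consistent estimation of joint distributions. *Annals of Probability* 22.

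Shannon, C. E. (1948). A mathematical theory of communication. *Bell System Technical Journal* 27.

Slepian, D. (1961). First passage time for a particular Gaussian process. *Annals of Mathematical Statistics* 32.

Whittle, P. (1955). Some distribution and moment formulae for the Markov chain. *Journal of the Royal Statistical Society, Series B* 17.
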